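# Global Optimization under a One-Sided Bound on the Laplacian, with Overhead Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified Piyavskii algorithm maximizes a function of one variable satisfying $f''\ge -M$. We treat $d$ variables under the single curvature condition $\Delta f\ge -dM$, for continuous $f\ge0$ vanishing outside a bounded open set $X$. For $d\ge2$ and small $\varepsilon$, no deterministic algorithm can find an $\varepsilon$-optimal point on this class. We give a randomized algorithm which uses only function values and errs with probability at most $\delta\le1/8$. Its median number of evaluations is at most
$$C\,d^9L\log\frac1\delta\int_X\frac{dx}{V(\max\{f^*-f(x),\varepsilon\})},$$
where $V(t)$ is the volume of a ball of radius $\sqrt{2t/M}$, $L$ is logarithmic in $1/\varepsilon$, and $C$ is an absolute constant. Thus no factor exponential in $d$ multiplies the integral. If $f\ne0$ satisfies the curvature condition with $\kappa M$, $0<\kappa<1$, and $\varepsilon$ is small enough, a variant is within a factor $Cd^{10}L\log(1/\delta)(1-\kappa)^{-d-1}$ of the best algorithm designed for $f$. For small $\varepsilon$, no algorithm avoids a factor $(1+\kappa)^{d/2}/(Cd\log(1/\delta))$ on all such functions.

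**Keywords:** Global Optimization; Piyavskii's Algorithm; Subharmonic Functions; Splitting Methods

## 1. Introduction

Let $X\subset\mathbb R^d$ be a bounded open set of known volume $|X|$, in which uniform random points can be drawn. For $M>0$, let $\mathcal F_M$ be the class of continuous functions $f:\mathbb R^d\to[0,\infty)$ which vanish outside $X$ and satisfy
$$\bar f(x,r)\ge f(x)-\frac M2r^2\qquad\forall x\in\mathbb R^d,\ r>0,\tag{1}$$
where $\bar f(x,r)$ is the mean of $f$ over the sphere with center $x$ and radius $r$. Write $f^*=\max f$. We study the following problem.

(P) Given access to the values of $f\in\mathcal F_M$, find $x_{opt}$ such that $f(x_{opt})\ge f^*-\varepsilon$.

Condition (1) says that $f+\frac M2|x|^2$ is subharmonic. It is a local condition, equivalent to $\Delta f\ge-dM$ in the sense of distributions. It bounds only the *average* of the eigenvalues of the Hessian, on one side, and for $d\ge 2$ it gives no modulus of continuity.

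The other hypothesis amounts to a known bound on the boundary values. Indeed, if $g$ is continuous on $\overline X$, $\Delta g\ge-dM$ in $X$ and $g\le\beta$ on $\partial X$, then $(g-\beta)_+$, extended by zero, belongs to $\mathcal F_M$. Some boundary hypothesis is needed, since on a ball a convex function can be large on a tiny cap and zero elsewhere.

Piyavskii [1] and Shubert [2] maximize a Lipschitz function by always working where an upper bound is largest. Danilin [3] and Hansen, Jaumard and Lu [4] show that in one variable this costs at most a constant times the best possible number of evaluations, and [4] estimates this number by an integral. Second order bounds are used by Brent [5], Breiman and Cutler [6] and Sergeyev [7]. Ellaia, Es-Sadek and Kasbioui [8] carry the comparison of [4] over to the condition $f''\ge-M$. Their bounding function solves $\Phi''=-M$ with the boundary values of $f$, and they justify it by a maximum principle. This is what suggests (1).

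In several variables, Perevozchikov [9], Munos [10] and Bouttier *et al.* [11] bound the number of evaluations by the sizes of the nearly optimal sets. For Lipschitz functions, Bachoc, Cesari and Gerchinovitz [12] turn such bounds into an integral and prove a lower bound, from which Zhao [13] removes a logarithm. All these works require a pointwise estimate of $f$, at least around a maximizer. Moreover, the integral upper bound carries a factor exponential in $d$, of order $128^d$ in the analysis of [12] (see [13]). Bounds on the trace of the curvature are used in local derivative-free optimization, for instance in [14].

The aim of this paper is to obtain an integral bound without a pointwise estimate and without an exponential factor.

An algorithm may be randomized, and it returns an evaluated point or a point outside $X$. Fix $0<\delta\le1/8$. We call an algorithm *reliable* if, on every function of $\mathcal F_M$, it stops with a wrong answer to (P) with probability at most $\delta$. Its *cost* on $f$ is the least $n$ such that it stops within $n$ evaluations with probability at least $1/2$. The least cost on $f$ of a reliable algorithm is denoted by $n_{ref}$.

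Applying (1) at a maximizer gives $f^*\le U:=\frac M2(\operatorname{diam}X)^2$. We assume $0<\varepsilon<U$ and put
$$L=\Big\lceil\log_2\frac U\varepsilon\Big\rceil,\qquad V(t)=\omega\Big(\frac{2t}M\Big)^{d/2},$$
$$I=\int_X\frac{dx}{V(\max\{f^*-f(x),\varepsilon\})},\qquad J=\int_X\frac{dx}{V(f^*-f(x)+\varepsilon)},$$
where $\omega$ is the volume of the unit ball. The letter $C$ denotes absolute constants, and $B(z,r)$ is a closed ball.

Our main result (Theorem 2) is a reliable algorithm whose cost $n_B$ satisfies
$$n_B\le C\,d^9L\log(1/\delta)\,I\qquad\forall f\in\mathcal F_M .\tag{2}$$
The integral itself may be exponential or polynomial in $d$, depending on $f$. It cannot be replaced by an exponentially smaller multiple of itself (Section 8). For nonzero $f\in\mathcal F_{\kappa M}$ with $0<\kappa<1$ and small $\varepsilon$, we also prove that $n_{ref}\ge\frac3{32}(1-\kappa)^{1+d/2}J$ (Theorem 3). Theorem 4 then bounds the efficiency relative to $n_{ref}$ from both sides.

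The algorithm keeps Piyavskii's rule of selection, but it tests an upper bound with a population of random walks which are split and killed. Such populations go back to Aldous and Vazirani [15] and to sequential Monte Carlo [16]. The error bounds of [17–19] for multimodal problems assume mixing inside the modes or a specified structure of the wells. We assume neither, and the wells may be arbitrarily numerous and badly connected. Mixing is replaced by the inequality of Theorem 1.

Dividing $f$ and $\varepsilon$ by $M/2$, we take $M=2$ in Sections 2–4 and in all proofs.

## 2. An Inequality on the Level Sets

Put $p=d+2$ and
$$Z(t)=\int(t-|x|^2)_+\,dx=\frac{2t}pV(t)=\frac{2\omega}p\,t^{p/2}.$$
For $b>0$, let $\gamma$ be the uniform probability density on $B(0,b)$, and let
$$s=\int|x|^2\gamma(x)\,dx=\frac dp\,b^2,\qquad D(v)=\int v\,(v-\gamma*v)=\frac12\iint\gamma(x-y)\,(v(x)-v(y))^2\,dx\,dy .$$

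For $f\in\mathcal F_2$ and a level $0\le c<f^*$, write $w=(f-c)_+$, $W=\{w>0\}$ and $\tau=f^*-c$. The function $w$ satisfies (1), being the maximum of two functions which do. Integrating (1) over the radius, first at a maximizer and then at an arbitrary point, we get
$$\tau|W|\ge\int w\ge Z(\tau),\qquad\gamma*w\ge w-s.\tag{3}$$

The first result is a version, for steps of finite length, of the Saint-Venant inequality proved by Pólya [20].

**Proposition 1.** *Let $r\ge db$. Let $v\ge0$ be bounded and measurable with compact support, and suppose that $A=\{v>0\}$ satisfies $|A|\le\omega r^d$. Then*
$$s\Big(\int v\Big)^2\le\frac{2r^2}p\Big(1+\frac br\Big)^p|A|\,D(v).$$

**Proof.** We may assume $|A|>0$. Replacing $v$ by the sum of $m$ distant translates multiplies both sides by $m^2$. So we may assume that $|A|=\omega a^d$ with $r/2\le a\le r$.

By Riesz's rearrangement inequality [21, Theorem 3.7], $\int v\,(\gamma*v)$ does not decrease when $v$ is replaced by its symmetric decreasing rearrangement. This operation preserves $|A|$, $\int v$ and $\int v^2$. Hence we may also assume that $v$ vanishes outside $B(0,a)$.

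Let $\psi=((a+b)^2-|x|^2)_+$. Then $\psi-\gamma*\psi=s$ on $B(0,a)$, and $\psi-\gamma*\psi\le s$ wherever $\psi>0$. The Cauchy–Schwarz inequality for $D$ gives
$$\Big(s\int v\Big)^2=\Big(\int v\,(\psi-\gamma*\psi)\Big)^2\le D(v)D(\psi)\le D(v)\,s\,Z((a+b)^2).$$
Finally $Z((a+b)^2)=\frac2p(a+b)^pa^{-d}|A|$, and $(a+b)^pa^{-d}$ is increasing for $a\ge db/2$. Replacing $a$ by $r$ in this factor completes the proof.

The walks will use the following Metropolis step on $W$. From $x$, draw $y$ uniformly in $B(x,b)$, and move to $y$ with probability $\frac12\min\{1,w(y)/w(x)\}$. Its transition operator $\Pi$ preserves the measure $w\,dx$. It is self-adjoint in $L^2(w\,dx)$, and the factor $\frac12$ places its spectrum in $[0,1]$. Therefore
$$\int(\Pi\varphi)^2w\le\int\varphi\,(\Pi\varphi)\,w=\int\varphi^2w-\mathcal E(\varphi),\tag{4}$$
where
$$\mathcal E(\varphi)=\frac14\iint\gamma(x-y)\min\{w(x),w(y)\}\,(\varphi(x)-\varphi(y))^2\,dx\,dy .$$

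A walk may be trapped in a region of small mass. The next theorem says that such a region, when the level rises, loses mass at a relative rate above $p/(2\tau)$, which is the rate for a paraboloid of height $\tau$.

**Theorem 1.** *Let $\tau\le t\le2\tau$ and $b=\sqrt t/(6p^2)$. Every bounded measurable $\varphi\ge0$ on $W$ with $\int\varphi w=1$ satisfies*
$$\int_W\varphi^2+\frac{700p^6}t\,\mathcal E(\varphi)\ge\frac{p+2}{2\tau}\int\varphi^2w-\frac{21p}{\tau Z(\tau)}.\tag{5}$$

**Proof.** Put
$$q=1+\frac1p\le\frac43,\qquad r^2=\tau q^{-5},\qquad\rho=\frac{pq^4}{2\tau}.$$
Then $r^2\ge t/9$, so $b/r\le1/(2p^2)$ and $(1+b/r)^p\le q$. Proposition 1 becomes
$$\rho s\Big(\int v\Big)^2\le|A|\,D(v)\qquad\text{if }|A|\le\omega r^d.\tag{6}$$
Moreover
$$\omega r^d/\rho=Z(\tau)\,q^{-5d/2-4}\ge e^{-5/2}Z(\tau)\ge Z(\tau)/13 .$$

For a function $g$ on $W$, let
$$Q(g)=\frac12\iint\gamma(x-y)\,w(x)w(y)\,(g(x)-g(y))^2\,dx\,dy .$$
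Suppose that $0\le g\le1$ and $m:=\int gw\le Z(\tau)/13$, and let $A=\{x\in W:g(x)>0\}$. We claim that
$$\rho m\le|A|+\frac\rho s\,Q(g).\tag{7}$$
This is clear if $|A|\ge\rho m$. Otherwise $|A|<\rho m\le\omega r^d$, and (6) applies to $v=gw$. Expanding the squares and using (3), we find
$$D(gw)=Q(g)+\int g^2w\,(w-\gamma*w)\le Q(g)+sm .$$
Hence $\rho m\le|A|+|A|Q(g)/(sm)$. Since $|A|<\rho m$, this gives (7).

We now apply (7) to truncations of $\varphi$, in the manner of spectral profile arguments [22]. Let $\chi_z(a)=\min\{1,\,p(a/z-1)_+\}$, which rises linearly from $0$ at $a=z$ to $1$ at $a=qz$. For $z\ge z_0:=13/Z(\tau)$, Markov's inequality gives
$$\int\chi_z(\varphi)\,w\le1/z\le Z(\tau)/13 .$$
So (7) holds for $g=\chi_z(\varphi)$. We integrate it against $2z\,dz$ over $[z_0,\infty)$, using three estimates. The first two are
$$\int_{z_0}^\infty\chi_z(a)\,2z\,dz\ge\Big(\frac{a^2}{q^2}-z_0^2\Big)_+\ge\frac{a^2}{q^2}-z_0a,\qquad\int_{z_0}^\infty|\{\varphi>z\}|\,2z\,dz\le\int_W\varphi^2 .$$
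The third, for $0\le a<a'$, follows from the Cauchy–Schwarz inequality:
$$\int_0^\infty(\chi_z(a')-\chi_z(a))^2\,2z\,dz\le(a'-a)\int_a^{a'}\!\!\int_{y/q}^y\frac{p^2}{z^2}\,2z\,dz\,dy\le2p\,(a'-a)^2 .$$
We obtain
$$\frac\rho{q^2}\int\varphi^2w-\rho z_0\le\int_W\varphi^2+\frac{2p\rho}s\,Q(\varphi).$$
Since $w\le\tau$, we have $Q(\varphi)\le2\tau\mathcal E(\varphi)$. Since $s\ge t/(108p^4)$, we have $4p\rho\tau/s\le216q^4p^6/t\le700p^6/t$. Finally $\rho/q^2\ge(p+2)/(2\tau)$ and $\rho z_0\le21p/(\tau Z(\tau))$. Inequality (5) follows.

## 3. The Population Algorithm

A subproblem is a list $P=[c,u,\ell,\mathcal P]$. It represents the hypothesis that $f^*$ lies in its *interval* $(u-\ell,u]$. Here $c$ is a level and $\mathcal P$ is a finite population of points, with repetitions allowed, at which $f>c$. We write $t=u-c$. Every subproblem will satisfy
$$\ell=2^{-i}\frac U{2p},\qquad t=j\ell,\qquad u\in\ell\mathbb Z,\tag{8}$$
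with integers $i\ge0$ and $p<j\le2p$. The subproblems are stored in a heap $H$ ordered by $u$. Every evaluation of $f$ updates the best point $x_{opt}$ and its value $f_{opt}$.

### 3.1. Step 1 (Initialization)

- $T\leftarrow700p^5$ and $K\leftarrow126p^2L\log(1/\delta)$
- $x_{opt}\leftarrow$ a point of $\partial X$, and $f_{opt}\leftarrow0$
- $H\leftarrow$ the *roots* $[0,j\ell,\ell,\emptyset]$, where $\ell=2^{-i}U/(2p)$, $0\le i<L$ and $p<j\le2p$

The intervals of the roots partition $(2^{-L}U,U]$, which contains $(\varepsilon,U]$.

### 3.2. Current Step

#### 3.2.1. Optimality Test

- **If** no subproblem of $H$ has $u>f_{opt}+\varepsilon$, **then** stop and return $x_{opt}$
- **Else** extract a subproblem $[c,u,\ell,\mathcal P]$ with the largest $u$
- $\lambda\leftarrow K/Z(t)$, $\ b\leftarrow\sqrt t/(6p^2)$, $\ \theta\leftarrow\ell/T$

#### 3.2.2. Splitting

- **If** the subproblem is a root, draw a Poisson process of intensity $\lambda t$ on $X$, and put each of its points $x$ in $\mathcal P$ with probability $\min\{1,f(x)/t\}$
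- **Else** replace each point of $\mathcal P$ by an independent Poisson number of copies with mean $\lambda/\lambda'$, where $\lambda'$ is the value of $\lambda$ for the parent subproblem

#### 3.2.3. Raising the Level

**For** $k=0,\dots,T-1$ **do**

- $w\leftarrow(f-c-k\theta)_+$ and $w'\leftarrow(w-\theta)_+$
- Move each point of $\mathcal P$ independently by one Metropolis step for $w$, with radius $b$
- Keep each resulting point $x$ independently with probability $w'(x)/w(x)$

**End for**

#### 3.2.4. Update of the Heap

- **If** $j>p+1$, the only successor is $[c+\ell,u,\ell,\mathcal P]$
- **If** $j=p+1$, the successors are $[c+\ell,u,\ell/2,\mathcal P]$ and $[c+\ell,u-\ell/2,\ell/2,\mathcal P]$
- Add the successors to $H$ unless $\mathcal P$ is empty, and repeat the current step

**Remark 1.** *A Metropolis step uses one evaluation and $O(d)$ arithmetic operations. An extracted subproblem has $c\le f_{opt}$, hence $t>\varepsilon$ and $i<L$. There are finitely many such subproblems, so the algorithm stops almost surely.*

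## 4. Convergence of the Algorithm

The successors of a subproblem satisfy (8), have a smaller $t$, and partition its interval. Thus the triples $(c,u,\ell)$ form a fixed forest, in which each is determined by the pair $(u,t)$. For the analysis, we imagine that all subproblems with $t>\varepsilon$ have been processed in advance, including those with an empty population. The algorithm reveals a part of this experiment.

**Proposition 2.** *In a subproblem with $t>\varepsilon$ and $u\ge f^*$, the population after splitting and $k$ passes of the loop has mean measure $\lambda(f-c-k\theta)_+\,dx$.*

**Proof.** The ancestors of the subproblem also have $u\ge f^*$. At the root, $f\le t$, so the initial mean measure is $\lambda f\,dx$. A Metropolis step preserves $\lambda w\,dx$, and the deletion turns it into $\lambda w'\,dx$. Splitting replaces $\lambda'$ by $\lambda$. The result follows by induction.

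Suppose that $f^*>\varepsilon$. The subproblems with $t>\varepsilon$ whose interval contains $f^*$ form a chain $P_1,\dots,P_n$ starting at a root. Since $t$ decreases along it, $n\le pL$. Let $t_i$ and $\lambda_i$ be the parameters of $P_i$. Let $\mathcal P_i$ be its final population, and $\lambda_iw_i\,dx$ the mean measure of $\mathcal P_i$.

**Proposition 3.** *The variable $Y=|\mathcal P_n|/(\lambda_n\int w_n)$ has mean $1$ and variance at most $126pn/K$. The population $\mathcal P_n$ is empty with probability at most $\delta$.*

**Proof.** At every level visited by a subproblem of the chain, the distance $\tau$ from the level to $f^*$ lies in $[t-2\ell,t]$. Since $\ell\le t/(p+1)$ and $p\ge3$,
$$\tau\le t\le2\tau,\qquad\frac{Z(t)}{Z(\tau)}\le\Big(\frac{p+1}{p-1}\Big)^{p/2}\le3,\qquad\theta\le\frac t{700p^6}.\tag{9}$$

1\) We attach a function $\varphi$ to each level of the chain, working backwards. At the last level, $\varphi$ is the constant $1/\int w_n$. Consider one pass of the loop, from $w$ to $w'$, and suppose that $\varphi'$ is attached to the higher level. Put
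$$\psi=\varphi'\,\frac{w'}w\ \text{ on }W,\qquad\varphi=\Pi\psi ,$$
with $\psi=0$ where $w'=0$. Thus $\varphi(x)$ is the expected value of $\varphi'$ after the pass for a point starting at $x$, a deleted point counting as zero. All these functions are bounded and nonnegative, and
$$\int\varphi w=\int\psi w=\int\varphi'w'=1 .$$

2\) We show that, at every level,
$$S:=\int\varphi^2w\le\frac{42p}{Z(\tau)}.\tag{10}$$
At the last level this follows from (3). Suppose that it holds for $S'=\int\varphi'^2w'$. Where $w'>0$ we have $w^2/w'\ge w+\theta$. Together with (4), this gives
$$S'\ge\int\psi^2w+\theta\int_W\psi^2\ge S+\mathcal E(\psi)+\theta\int_W\psi^2 .$$
Let $\alpha=\theta/\tau$. By (9), Theorem 1 applied to $\psi$, and the inequality $\int\psi^2w\ge S$, we get
$$S'\ge S+\alpha\Big(\frac{p+2}2\,S-\frac{21p}{Z(\tau)}\Big).$$
If (10) failed, we would have $S'\ge S\,(1+\frac{p+1}2\alpha)$. Now $\alpha\le2/(p(p+1))$ by (9), so
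$$1+\frac{p+1}2\alpha\ge\frac1{1-p\alpha/2}\ge(1-\alpha)^{-p/2}=\frac{Z(\tau)}{Z(\tau-\theta)} .$$
Then $S'>42p/Z(\tau-\theta)$, a contradiction. Hence (10) holds.

3\) Let $\varphi_i$ be the function attached to the final level of $P_i$. Put $Y_0=1$ and
$$Y_i=\lambda_i^{-1}\sum_{x\in\mathcal P_i}\varphi_i(x).$$
By 1) and the splitting rule, $(Y_i)$ is a martingale, and $Y_n=Y$.

Given the earlier populations, $\mathcal P_i$ is a Poisson process, because Poisson numbers of points are moved and deleted independently. The conditional variance of $\sum\varphi_i(x)$ is therefore the conditional mean of $\sum\varphi_i(x)^2$. By Proposition 2, (9) and (10),
$$\mathbf E(Y_i-Y_{i-1})^2=\frac{Z(t_i)}K\int\varphi_i^2w_i\le\frac{126p}K .$$
Summing over $i$, we obtain $\operatorname{Var}Y\le126pn/K\le1/\log(1/\delta)$.

4\) The initial population of the root has a Poisson number of points, with some mean $\mu$. Their contributions to $Y$ are independent copies of a variable $y\ge0$. So $\mu\,\mathbf Ey=1$ and $\mu\,\mathbf Ey^2=\operatorname{Var}Y$. By the Cauchy–Schwarz inequality,
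$$\Pr(Y=0)=e^{-\mu\Pr(y>0)}\le e^{-\mu(\mathbf Ey)^2/\mathbf Ey^2}=e^{-1/\operatorname{Var}Y}\le\delta .$$
This completes the proof.

**Proposition 4.** *For every $f\in\mathcal F_2$ there is an event $G$, of probability at least $1-\delta$, on which every extracted subproblem has $u\ge f^*$ and the returned point solves* (P). *In particular, the algorithm is reliable.*

**Proof.** If $f^*\le\varepsilon$, every point solves (P) and every extracted subproblem has $u>\varepsilon\ge f^*$. Otherwise let $G$ be the event $\mathcal P_n\ne\emptyset$. On $G$, at each optimality test the heap contains a subproblem whose interval contains $f^*$. It is one of $P_1,\dots,P_n$, or a successor of $P_n$ with $t\le\varepsilon$, which is never extracted. So the largest $u$ in the heap is always at least $f^*$. When the algorithm stops, it is at most $f_{opt}+\varepsilon$.

## 5. Reference Algorithm

A *reference algorithm* for $f$ is a reliable algorithm whose cost on $f$ is $n_{ref}$. As in [3,4,8], it may be designed with full knowledge of $f$, but its answer must be justified for the whole class. It therefore has to visit every ball in which a higher maximum could be hidden.

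**Proposition 5.** *Let $f\in\mathcal F_M$. Suppose that, for all $R'>R$ close enough to $R$, some $g\in\mathcal F_M$ equals $f$ outside $B(z,R')$ and has $g^*>f^*+\varepsilon$. Then a reliable algorithm, run on $f$, stops without an evaluation in $B(z,R)$ with probability at most $\delta$.*

**Proof.** If the run stops without an evaluation in $B(z,R')$, the same random choices give the same run on $g$. At the returned point $g=f\le f^*<g^*-\varepsilon$. So this event has probability at most $\delta$. A run which stops has finitely many evaluation points, and we may let $R'$ decrease to $R$.

Unlike the reference algorithms in one variable, ours must be allowed to use randomness.

**Proposition 6.** *Let $d\ge2$, and suppose that $X$ contains a ball $B(z,r)$ with $Mr^2/2>\varepsilon$. Then no deterministic algorithm solves* (P) *on $\mathcal F_M$ with finitely many evaluations.*

**Proof.** Suppose that the algorithm stops on $f=0$, and let $y_1,\dots,y_m$ be its evaluation points in $B(z,r)$. Let $\Gamma(x)=|x|^{2-d}$ if $d\ge3$, and $\Gamma(x)=\log(2r/|x|)$ if $d=2$. For $\alpha>0$ put
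$$g(x)=\Big(r^2-|x-z|^2-\alpha\sum_i\Gamma(x-y_i)\Big)_+$$
in $B(z,r)$, and $g=0$ elsewhere. This function is continuous and vanishes near each $y_i$. It satisfies $\Delta g=-2d$ where it is positive, and (1) is trivial at its zeros. So $g\in\mathcal F_2$. For small $\alpha$ we have $g^*>\varepsilon$, and the algorithm fails on $g$.

## 6. Bounds on the Number of Evaluation Points

For $0\le\sigma\le\varepsilon$, let $N_\sigma$ be the total number of evaluations in all the subproblems with $t>\varepsilon$ and $u\ge f^*+\sigma$, in the experiment of Section 4.

**Theorem 2.** *Let $\Lambda=Cd^9L\log(1/\delta)$, with a suitable absolute constant $C$. For every $f\in\mathcal F_M$,*
$$\mathbf EN_\sigma\le\Lambda\int_X\frac{dx}{V(\max\{f^*-f(x)+\sigma,\varepsilon\})}.\tag{11}$$
*The algorithm of Section 3 is reliable, and its cost satisfies $n_B\le4\Lambda I$.*

**Proof.** In a subproblem counted by $N_\sigma$ we have $f-c\le t$. Each point present after splitting uses at most $T$ evaluations, and a root uses $\lambda t|X|$ more on average. By Proposition 2, the expected number of evaluations in the subproblem is at most
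$$(T+1)\,\lambda t\,|\{x\in X:f(x)\ge c\}|=\frac{(T+1)Kp}{2V(t)}\,|\{x\in X:f(x)\ge c\}| .$$

Fix $x\in X$. A counted subproblem with $f(x)\ge c$ has
$$f^*+\sigma\le u\le f(x)+t .$$
So $t\ge a:=\max\{f^*-f(x)+\sigma,\varepsilon\}$. By (8), there are at most $2p+1$ values of $u$ for each $t$. Two consecutive values of $t$ in (8) have ratio at most $1-1/(2p)$. The corresponding values of $V(t)$ have ratio at most $e^{-d/(4p)}\le e^{-1/12}$. Therefore
$$\sum_{t\ge a}\frac1{V(t)}\le\frac{13}{V(a)} .$$
Integrating over $x$ gives (11), since $\frac{13}2(T+1)Kp(2p+1)\le\Lambda$.

On the event $G$ of Proposition 4, the algorithm makes at most $N_0$ evaluations. By Markov's inequality, $G$ and $N_0\le4\Lambda I$ hold together with probability at least $1-\delta-\frac14>\frac12$. This gives the bound on $n_B$, which is (2).

We turn to the lower bound. As in [4,8], we distinguish the constant $M$ given to the algorithm from a smaller constant $\kappa M$ valid for $f$. Let $f\in\mathcal F_{\kappa M}$ with $0<\kappa<1$, and put
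$$A_\eta=\{x\in\mathbb R^d:f^*-f(x)+\varepsilon<\eta\}.$$
Call $\eta>0$ *admissible* if every point within distance $2\sqrt{2\eta/((1-\kappa)M)}$ of $A_\eta$ lies in $X$. Call the instance $(f,\varepsilon)$ *interior* if $J\ge2|X|/V(\eta)$ for some admissible $\eta$.

**Remark 2.** *If $f\ne0$, then $(f,\varepsilon)$ is interior for all small $\varepsilon$. Indeed, $\{f\ge f^*/2\}$ is a compact subset of $X$, so some $\eta$ is admissible for all $\varepsilon$. By (1) and Jensen's inequality, the mean of $1/V(f^*-f+\varepsilon)$ on a sphere of radius $r$ around a maximizer is at least $1/V(\varepsilon+Mr^2/2)$. Hence $J\to\infty$ as $\varepsilon\to0$.*

**Theorem 3.** *Let $f\in\mathcal F_{\kappa M}$ with $0<\kappa<1$. For every admissible $\eta$,*
$$n_{ref}\ge\frac3{16}(1-\kappa)^{1+d/2}\Big(J-\frac{|X|}{V(\eta)}\Big).$$
*In particular, $n_{ref}\ge\frac3{32}(1-\kappa)^{1+d/2}J$ for interior instances.*

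We weight the possible positions of a hidden maximum so that one evaluation excludes a bounded weight. Zhao [13] uses this device for Lipschitz functions. Here $f$ has no modulus of continuity, so we first regularize it, and then control the slope only in the mean.

**Proof.** Let $h=f^*-f+\varepsilon$ and $a=\eta/(1-\kappa)$. Define $R>0$ by
$$R(z)^2=\min_x\Big\{\frac{h(x)}{1-\kappa}+|x-z|^2\Big\}.$$
The function $R$ is bounded above and away from zero, and $R^2\le h/(1-\kappa)$. It is $1$-Lipschitz, being a minimum of $1$-Lipschitz functions of $z$. The open set $\Omega=\{R^2<a\}$ contains $A_\eta$.

1\) Let $z\in\Omega$, and let $x$ attain the minimum. Then $x\in A_\eta$ and $|x-z|<\sqrt a$, so $B(z,\sqrt a)\subset X$. For $R(z)<R'<\sqrt a$, the function
$$g=f+(1-\kappa)\big(R'^2-|\cdot-z|^2\big)_+$$
belongs to $\mathcal F_2$, and $g(x)>f(x)+h(x)=f^*+\varepsilon$. By Proposition 5, with probability at least $\frac12-\delta\ge\frac38$, one of the first $n_{ref}$ evaluation points of a reference algorithm lies in $B(z,R(z))$.

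2\) Give $z$ the weight
$$m(z)=\frac{1-|\nabla R(z)|}{\omega R(z)^d}.$$
We claim that, for every $y$, the set $\{z:|z-y|\le R(z)\}$ has weight at most $1$. Along a ray $z=y+re$ with $|e|=1$, the function $r-R$ is nondecreasing, so the set meets the ray in an interval $[0,r_e]$. For almost every $e$, almost everywhere on this interval,
$$\frac\partial{\partial r}\Big(\frac rR\Big)^d=\frac{d\,r^{d-1}}{R^d}\Big(1-\frac rR\frac{\partial R}{\partial r}\Big)\ge d\,\omega\,r^{d-1}m(y+re).$$
The left side has integral at most $1$ on $[0,r_e]$. Averaging over $e$ proves the claim. Integrating the conclusion of 1) against $m$, we get
$$n_{ref}\ge\frac38\int_\Omega m.\tag{12}$$

3\) Let $x$ attain the minimum for an arbitrary point $z$. Using $x+(1-\kappa)\xi$ as a competitor for $z+\xi$ gives
$$R(z+\xi)^2\le\frac{h(x+(1-\kappa)\xi)}{1-\kappa}+|x-z-\kappa\xi|^2 .$$
The mean of the right side over $|\xi|=r$ is at most
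$$R(z)^2+\kappa(1-\kappa)r^2+\kappa^2r^2=R(z)^2+\kappa r^2 .$$
Therefore $\Delta(R^2)\le2d\kappa$ in the sense of distributions. Since $R^2$ is Lipschitz, we may test this inequality against $(R^{-d}-a^{-d/2})_+$, which is nonnegative, Lipschitz and compactly supported. The result is
$$2d\int_\Omega R^{-d}|\nabla R|^2\le2d\kappa\int_\Omega R^{-d}.$$
As $1-|\nabla R|\ge\frac12(1-|\nabla R|^2)$, it follows that
$$\int_\Omega m\ge\frac{1-\kappa}2\int_\Omega\frac{dz}{\omega R^d}\ge\frac{(1-\kappa)^{1+d/2}}2\int_{A_\eta}\frac{dz}{V(h(z))}.$$
The last integral is at least $J-|X|/V(\eta)$. Together with (12), this gives the result.

**Remark 3.** *The proof also applies to reference algorithms which receive derivatives of $f$ at the evaluation points. If $f+\frac{\kappa M}2|x|^2$ is convex, then so is $g+\frac M2|x|^2$. In that case the bound holds even for algorithms which need to be reliable only under the full Hessian condition $\nabla^2g\succeq-M\,\mathrm{Id}$.*

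## 7. Estimation of the Efficiency

The integrals satisfy $J\le I\le2^{d/2}J$. The difference arises because an algorithm must bring its upper bound down to $f_{opt}+\varepsilon$, whereas a reference algorithm can start from $f_{opt}=f^*$. To reduce it, we let cheaper copies of the algorithm look for a good value $f_{opt}$.

The *combined algorithm* runs a main copy with parameters $(M,\varepsilon)$, and $d$ auxiliary copies with parameters $(\kappa_iM,\kappa_i\varepsilon)$, where $\kappa_i=i/(2d)$ for $1\le i\le d$. All copies have the same $L$. They are well defined even when $f$ is not in their class.

In each round, every unfinished copy makes one evaluation, the main copy first. The auxiliary copies run on their own. The main copy takes for $f_{opt}$ the best value found by any copy. It also stops if, before one of its evaluations, its current subproblem has $u\le f_{opt}+\varepsilon$. When the main copy stops, the best point found is returned. The number $\kappa$ is not used.

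**Theorem 4.** *Let $0<\kappa<1$.*

*1) The combined algorithm is reliable. On every interior instance with $f\in\mathcal F_{\kappa M}$, its cost is at most*
$$C\,d^{10}L\log(1/\delta)\,(1-\kappa)^{-d-1}\,n_{ref}.$$

*2) For all small enough $\varepsilon$ and every reliable algorithm, there is an interior instance with $f\in\mathcal F_{\kappa M}$ on which its cost is at least*
$$\frac{(1+\kappa)^{d/2}}{C\,d\log(1/\delta)}\,n_{ref}.$$

**Proof.** 1) Reliability follows from the proof of Proposition 4, applied to the main copy. By Theorem 3, it suffices to show that the number of rounds is at most $C\Lambda(1-\kappa)^{-d/2}J$ with probability at least $1/2$.

• **Case 1:** $\kappa>1/2$. On the event $G$ of the main copy there are at most $N_0$ rounds. We have $\mathbf EN_0\le\Lambda2^{d/2}J\le\Lambda(1-\kappa)^{-d/2}J$, and Markov's inequality applies.

• **Case 2:** $\kappa\le1/2$. Let $\kappa'$ be the least $\kappa_i\ge\kappa$. Then $f\in\mathcal F_{\kappa'M}$ and $(1-\kappa)/(1-\kappa')\le1+1/d$. Let $N'$ be the variable $N_0$ of the corresponding copy. With probability at least $1-\delta$, this copy finds a value at least $f^*-\kappa'\varepsilon$ within $N'$ rounds. Afterwards, the main copy evaluates only in subproblems with $u\ge f^*+\sigma$, where $\sigma=(1-\kappa')\varepsilon$. So there are at most $N'+N_\sigma$ rounds.

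By (11), $\mathbf EN'$ and $\mathbf EN_\sigma$ are each at most $\Lambda$ times an integral of $1/V$. The arguments of $V$ are, respectively,
$$\max\{(f^*-f)/\kappa',\,\varepsilon\}\qquad\text{and}\qquad\max\{f^*-f+\sigma,\,\varepsilon\}.$$
Both are at least $f^*-f+(1-\kappa')\varepsilon$, hence at least $(1-\kappa')(f^*-f+\varepsilon)$. Therefore
$$\mathbf E(N'+N_\sigma)\le2\Lambda(1-\kappa')^{-d/2}J\le2\sqrt e\,\Lambda(1-\kappa)^{-d/2}J,$$
and Markov's inequality applies again.

2\) Choose a smooth nonzero $f_0\ge0$, compactly supported in $X$, which equals its maximum on an open set $X_0$ with $|X_0|\ge|X|/2$. After multiplication by a small constant, $f_0\in\mathcal F_{2\kappa}$. Let $X_1=\{z:B(z,2\sqrt\varepsilon)\subset X_0\}$. For small $\varepsilon$ we have $|X_1|\ge|X|/4$. For $z\in X_1$ put
$$f_z=f_0+\kappa\big(\varepsilon-|\cdot-z|^2\big)_+ .$$
Since (1) is local, $f_z\in\mathcal F_{2\kappa}$. One fixed $\eta$ is admissible for all the $f_z$, and their integrals $J$ are at least $|X_0|/V(2\varepsilon)$. So all these instances are interior when $\varepsilon$ is small. Since every cost is at least $n_{ref}$, we may assume that $(1+\kappa)^{d/2}\ge p$.

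Suppose that a reliable algorithm has cost at most $n$ on every $f_z$. Run it on $f_0$, and let $\pi$ be the probability that it stops within $n$ evaluations. For $z$ uniform in $X_1$, the probability that one of its first $n$ points lies in $B(z,\sqrt\varepsilon)$ is at most $\beta:=nV(\varepsilon)/|X_1|$. Comparison with the run on $f_z$ gives $\pi\ge\frac12-\beta$. Proposition 5, with $R=\sqrt\varepsilon$ and $g=f_0+(R'^2-|\cdot-z|^2)_+$, gives $\pi\le\delta+\beta$. Hence $\beta\ge3/16$. Thus, on some $f_z$, the cost is at least
$$\frac3{64}\,\frac{|X|}{V(\varepsilon)}.\tag{13}$$

Now let $V_1=V((1+\kappa)\varepsilon)$, and consider the following algorithm designed for $f_z$. It evaluates at $z$ and at $\lceil p\log(2/\delta)|X|/V_1\rceil$ independent uniform points of $X$. If all values agree with $f_z$, it returns $z$. Otherwise it runs the algorithm of Section 3 with $\delta/2$.

Suppose that $g\in\mathcal F_2$ has $g(z)=f_z(z)$ and that $z$ does not solve (P) for $g$. Then $g^*>f_0^*+(1+\kappa)\varepsilon$. By (3), $g>f_0^*$ on a set of volume at least $2V_1/p$. On the other hand, $f_z>f_0^*$ only on a set of volume $V(\varepsilon)\le V_1/p$. So $g\ne f_z$ on a set of volume at least $V_1/p$, which the sample misses with probability at most $\delta/2$.

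This algorithm is therefore reliable. For small $\varepsilon$ it shows that $n_{ref}\le2p\log(2/\delta)|X|/V_1$ for $f_z$. Comparing with (13) completes the proof.

## 8. Examples

**Constant function.** Let $d\ge2$, let $X$ be the open unit ball, and take $f=0$ and $\varepsilon=M/(2d^2)$. Then $I=d^d$ and $L=\lceil\log_2(4d^2)\rceil$. By Proposition 5, each ball of radius $1/d$ inside $X$ contains one of the first $n_{ref}$ points of a reference algorithm with probability at least $3/8$. Integrating over the centers gives
$$n_{ref}\ge\frac38\Big(1-\frac1d\Big)^dI\ge\frac3{32}I .$$
So, for any fixed $\alpha<1$, bound (2) becomes false for large $d$ if $I$ is replaced by $\alpha^dI$.

**Few nearly optimal regions.** Let $\nu(t)=|\{x\in X:f^*-f(x)\le t\}|/V(t)$. By Fubini's theorem,
$$I=\frac d2\int_\varepsilon^\infty\nu(t)\,\frac{dt}t.\tag{14}$$
If $\nu(t)\le N$ for $\varepsilon\le t\le U$, then $I\le N(1+\frac d2\log\frac U\varepsilon)$. Hence
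$$n_B\le CNd^{10}L^2\log(1/\delta),$$
whatever the positions and shapes of these regions and the barriers between them. When $N$ is polynomial in $d$, so is the dependence of the cost on $d$.

**Nondegenerate maxima.** Suppose that $f$ has finitely many maximizers $x_i^*$, and is $C^2$ near each of them with negative definite Hessian. Then (14) gives, as $\varepsilon\to0$,
$$I\sim\frac d2\log\frac1\varepsilon\ \sum_i\frac{M^{d/2}}{\sqrt{\det(-\nabla^2f(x_i^*))}} .$$
The exponential part of each term is the ratio of $M$ to the geometric mean of the curvatures at $x_i^*$, raised to the power $d/2$. Here $M$ has to bound only the average of the curvatures at each point, and not the largest one.

The constants in Section 3 were chosen for the proof, and we report no numerical experiments. We do not know the best power of $d$ in (2), or whether the factor $L$ is needed. The exact exponential rate between the two bounds of Theorem 4 also remains open.
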